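# Global Quadratic Convergence at Optimal Cost for Pose Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of the pose of a known 3D object from $n$ point correspondences, posed as minimization of the object space error over the rotations that put every point in front of the camera. Lee and Moore proved that a Newton iteration with exact geodesic search converges quadratically when started near a unique, nondegenerate global minimum. We construct a different iteration that needs none of these hypotheses. Provided that the image points do not all coincide and some rotation is feasible, it converges from every starting rotation to a global minimizer over the closure of the feasible set, and $k$ iterations reduce the error by the factor $2^{-2^k}$. In unit-cost real arithmetic with radicals and quartic roots, initialization takes $O(n\log n)$ operations and each iteration takes $O(1)$. The constants are absolute, but come from quantifier elimination and are not claimed to be practical. We prove that the resulting cost $O(n\log n+\log\log(1/\epsilon))$ for accuracy $\epsilon$ is optimal among deterministic algorithms in this model. We also show that the original iteration can lose its quadratic rate at nonisolated minima, contrary to its authors' expectation.

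*Key words and phrases.* Pose estimation, rotation group, cone constraint, quadratic convergence, algebraic complexity.

## 1. Introduction.

Locating a known object relative to a calibrated camera from a single image is a basic task in vision and robotics. With the object space error of Lu, Hager and Mjolsness [14], the translation can be eliminated. What remains is a quadratic cost on the rotation group $SO_3$, subject to $n$ depth inequalities that define a cone $\mathcal K$.

One family of methods for this problem is iterative. Lee and Moore [13, Theorem 7.1] combine Newton directions with exact geodesic search and prove quadratic convergence near a unique, nondegenerate global minimum. The neighbourhood and the rate constant depend on the data. They use random search directions to look for that neighbourhood, and they expect the quadratic rate to persist at nonisolated minima [13, Remark 12.1]. A later solver runs several local searches [23]. For general smooth costs, cubic regularization is locally quadratically convergent at nonisolated minima that satisfy the Morse–Bott condition [18].

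A second family is global. Algebraic solvers [9, 11, 24] list the critical points of the cost, assuming that there are finitely many. They can test depths only afterwards, which does not solve the constrained problem when the cone is active. Semidefinite relaxations give certificates but are not always tight [5]; for the reprojection error, exactness near noise-free data was recently proved in [6]. General real algebraic methods cover all data. Renegar's results [19, 20] give accuracy $\epsilon$ in $n^{O(1)}\log\log(1/\epsilon)$ operations, so the doubly logarithmic dependence is known for fixed $n$. Their dependence on $n$ is far from linear. For example, the sampling algorithm of [1] takes $O(n^4)$ operations to decide feasibility.

This paper gives a global form of the Lee–Moore theorem at the best possible order of cost. Whenever the problem is defined and feasible, we construct a map $s:SO_3\to SO_3$ whose iterates satisfy

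$$\|R_k-R_*\|\le 2^{-2^k}\|R_0-R_*\|\qquad\text{for every }R_0\in SO_3\text{ and }k\ge1.$$

Here $R_*$ is a global minimizer over the closure of $SO_3\cap\mathcal K$. It may be degenerate, nonisolated or on the boundary of the cone. In the operation model of Section 2.3, the object is preprocessed once in $O(n\log n)$ operations, each image takes $O(n)$, and each iteration takes $O(1)$. Explicit pose problems give matching lower bounds for the total cost. A three-point example shows that the iteration of [13] itself need not converge quadratically at nonisolated minima.

The construction has two main ingredients. The feasible set splits into only $O(n)$ pieces of bounded description, and a scalar step without memory converges uniformly fast however the roots of a polynomial cluster. Several of the tools are classical. The role of convex hulls in depth constraints is familiar from [8]. The scalar step combines Schröder's correction [22], whose behaviour near clusters is exploited in [21], with Newton polygon estimates of root distances [16]. The lower bounds adapt Ben-Or's method [3], as applied to gap problems in [12], and the use of Galois groups in vision [15, 7]. A doubly logarithmic lower bound for polynomial roots under rational operations is in [19].

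## 2. Problem Formulation.

### 2.1. Definitions.

The *model* consists of points $m_1,\dots,m_n\in\mathbb R^3$. The *image* consists of points $u_1,\dots,u_n\in\mathbb R^3$ with third coordinate $1$. We assume throughout that the $u_i$ are not all equal. Matrix norms are Frobenius norms, and $e_1,e_2,e_3$ is the standard basis. Put

$$A_i=I-\frac{u_iu_i^\top}{u_i^\top u_i},\qquad \widetilde U=\sum_iA_i,\qquad L(R)=\sum_iA_iRm_i .$$

The assumption says exactly that $\widetilde U$ is positive definite.

### 2.2. Cost function and cone constraint.

For fixed $R$, the error $\frac12\sum_i\|A_i(Rm_i+t)\|^2$ is least at $t(R)=-\widetilde U^{-1}L(R)$. Its value $f(R)$ there satisfies

$$2f(R)=\sum_i\|A_iRm_i\|^2-L(R)^\top\widetilde U^{-1}L(R).\tag{1}$$

Write $r(R)=R^\top e_3$ and $\tau(R)=e_3^\top t(R)$. The depth of the $i$th point and the least depth are

$$z_i(R)=\tau(R)+m_i^\top r(R),\qquad \zeta(R)=\min_i z_i(R).\tag{2}$$

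As in [13], the feasible set is

$$\mathcal F=SO_3\cap\mathcal K=\{R\in SO_3:\zeta(R)>0\}.$$

The infimum of $f$ on $\mathcal F$ need not be attained. By a *constrained minimizer* we therefore mean a minimizer of $f$ on the closure $\overline{\mathcal F}$. Its cost is $\inf_{\mathcal F}f$.

### 2.3. Operation count.

Algorithms are deterministic and work with exact real numbers, starting from the data and the constants $0,1$. Each of the following counts as one *operation*:

- an addition, subtraction, multiplication or division;
- a branch on the sign of a number;
- a real radical of index at most $d$;
- a specified real root of a nonzero polynomial of degree at most four.

Here $d\ge4$ is an absolute constant, fixed in Lemma 4.1. The last operation is the one used by the geodesic search of [13]. All constants in $O(\cdot)$ operation counts are independent of the data.

## 3. Geometry of the Cone Constraint.

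In general, $n$ surfaces can cut a three-dimensional manifold into order $n^3$ regions. By (2), however, the index of the least depth depends only on $r(R)$, which lies on a two-dimensional sphere.

**Lemma 3.1.** *From the model alone, one can compute in $O(n\log n)$ operations a family of $O(n)$ closed convex cones $C$ covering $\mathbb R^3$. Each is given by three generators and a model point $m_C$ such that*

$$\min_i m_i^\top r=m_C^\top r\qquad(r\in C).$$

*Proof.* By homogeneity it suffices to cover the six faces of the cube $[-1,1]^3$. Consider the face $r=(a,b,1)^\top$ and put $B=1+\max_i\|m_i\|_1$. The polytope

$$\{(a,b,h):|a|\le1,\ |b|\le1,\ -2B\le h\le m_i^\top(a,b,1)^\top\text{ for all }i\}$$

is an intersection of $n+5$ half-spaces and has interior point $(0,0,-B)$. Such an intersection in $\mathbb R^3$ can be computed in $O(n\log n)$ operations [17]. By Euler's formula it has $O(n)$ vertices and edges.

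Triangulate its upper facets and project them onto the square. The resulting $O(n)$ triangles cover the square, and on each a single model point attains the minimum. Take the cones over these triangles, and treat the other five faces in the same way. □

For each of these cones define

$$\mathcal F_C=\{R\in SO_3:r(R)\in C,\ \tau(R)+m_C^\top r(R)>0\}.$$

The family is finite and each $C$ is closed. Hence

$$\mathcal F=\bigcup_C\mathcal F_C,\qquad \overline{\mathcal F}=\bigcup_C\overline{\mathcal F_C},\qquad \zeta=\tau+m_C^\top r\ \text{ on }\overline{\mathcal F_C}.\tag{3}$$

## 4. Algorithm Initialization.

### 4.1. Selecting a minimizer.

Order the rotations lexicographically by the key

$$\big(f(R),\,-\zeta(R),\,\operatorname{vec}R\big)\in\mathbb R^{11}.$$

The key is continuous and injective. Minimizing its coordinates in turn shows that every nonempty compact set of rotations has a unique first element.

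When $\mathcal F\neq\emptyset$, let $R_*$ be the first element of $\overline{\mathcal F}$. It is a constrained minimizer and has the largest $\zeta$ among all of them. In particular, $R_*\in\mathcal F$ whenever the infimum is attained in $\mathcal F$.

### 4.2. Implicit description.

The entries of $R_*$ cannot in general be computed exactly, as Appendix B shows. They can be described cheaply.

**Lemma 4.1.** *There is an absolute constant $d$ with the following property. Given the cones of Lemma 3.1, one can decide in $O(n)$ operations whether $\mathcal F$ is empty. If it is not, the same computation provides, for each entry $\xi$ of $R_*$:*

1. *a nonzero real polynomial $p$ of degree at most $d$ with $p(\xi)=0$;*
2. *a test returning the sign of $x-\xi$, for any real $x$, in $O(1)$ operations.*

*Proof.* We use the Tarski–Seidenberg theorem [2, Chapter 2]: every first-order formula over the reals with integer coefficients is equivalent to a Boolean combination of sign conditions on finitely many integer polynomials in its free variables.

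The $81$ coefficients of the quadratic form $f$ and the $9$ coefficients of $\tau$ take $O(n)$ operations to compute. Together with $m_C$ and the generators of $C$, they form a vector $y_C\in\mathbb R^{102}$. If $\mathcal F_C\ne\emptyset$, let $R_C$ be the first element of $\overline{\mathcal F_C}$.

By (3), both this set and the key on it are determined by $y_C$. Closure and lexicographic minimality are first-order notions. Thus each of the following is expressed by a fixed formula in $y_C,y_{C'},x$, independent of $n$:

- $\mathcal F_C$ is nonempty;
- $R_C$ and $R_{C'}$ exist, and $R_C$ precedes $R_{C'}$;
- $R_C$ exists and a specified entry of it equals $x$;
- $R_C$ exists and a specified entry of it is less than $x$.

Eliminate the quantifiers once, as part of the design of the algorithm. Each statement can then be tested in $O(1)$ operations. One pass through the cones, keeping the best nonempty piece so far, either shows that $\mathcal F$ is empty or finds $C$ with $R_C=R_*$. The last two statements give the sign test.

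Finally, substitute this $y_C$ into the polynomials that occur in the quantifier-free formula for $x=\xi$. Let $p$ be the product of those that do not become identically zero in $x$. Its degree is bounded by an absolute constant. If $p(\xi)\ne0$, all signs in the formula would be constant near $\xi$. The formula would then hold on an interval, although it holds only at $\xi$. Hence $p(\xi)=0$. □

## 5. Algorithm Description.

### 5.1. The scalar step.

Let $p$ and $\xi$ be as in Lemma 4.1. At a real point $x$, expand $p(x+h)=\sum_i a_ih^i$. Form the list consisting of $x$ and the following points.

1. *Newton–Schröder points.* If $p'(x)\ne0$, take $x-m\,p(x)/p'(x)$ for $m=1,\dots,d$.
2. *Root-distance points.* For $i<j$ with $a_ia_j\ne0$, put $\rho_{ij}=|a_i/a_j|^{1/(j-i)}$ and take $x\pm\frac12\rho_{ij}$ and $x\pm\frac32\rho_{ij}$.

Let $\sigma(x)$ be the first point in the list that is nearest to $\xi$. Two candidates are compared by applying the sign test to their midpoint, so $\sigma$ costs $O(1)$ operations.

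**Lemma 5.1.** *Put $e=|x-\xi|$. Then $|\sigma(x)-\xi|\le e/2$. Moreover, let $0\le\delta<D\le\infty$, and suppose that no complex root $z$ of $p$ satisfies $\delta<|z-\xi|<D$. Then*

$$|\sigma(x)-\xi|\le4d\max\{\delta,e^2/D\}.\tag{4}$$

*Proof.* Since $x$ is a candidate, we may assume $e>0$. Choose $j$ maximizing $|a_j|e^j$. We have $\sum_i a_i(\xi-x)^i=0$ and $\sum_{i\ne j}3^{-|i-j|}<1$. So some $i\ne j$ satisfies

$$3^{-|i-j|}\le\frac{|a_i|e^i}{|a_j|e^j}\le1 .$$

The number $\rho$ belonging to this pair of indices therefore satisfies $1/3\le e/\rho\le3$. Move from $x$ towards $\xi$ by $\rho/2$ if $e\le\rho$, and by $3\rho/2$ otherwise. In both cases the remaining error is at most $e/2$.

For (4), put $u=\max\{\delta/e,e/D\}$, so that the right side is $4due$. If $u>1/(4d)$, the bound already follows. Otherwise let $h=x-\xi$, and let $m\ge1$ count the roots within distance $\delta$ of $\xi$, with multiplicity.

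Write $w=z-\xi$ for a root $z$. The $m$ inner roots have $|h-w|\ge e/2$, and any others have $|h-w|\ge D/2$. Thus $p(x)\ne0$, and in

$$\frac{h\,p'(x)}{p(x)}=\sum_z\frac{h}{h-w}$$

each inner term is within $2\delta/e$ of $1$, while each outer term has modulus at most $2e/D$. The sum is therefore $m(1+\eta)$ with $|\eta|\le2du\le1/2$. Hence $p'(x)\ne0$, and

$$\left|x-m\frac{p(x)}{p'(x)}-\xi\right|=\frac{e|\eta|}{|1+\eta|}\le4due .\qquad\square$$

### 5.2. Projecting back to the manifold.

Let $\pi_1:SO_3\to\mathbb R^{3\times3}$ apply to each entry its own scalar step twice. Let $\pi_2(X)$ be a rotation nearest to $X$, chosen by a fixed rule. Its quaternion is a leading eigenvector of a symmetric $4\times4$ matrix linear in $X$ [10]. It is thus found from one quartic equation and $O(1)$ further operations. Since $R_*$ is a rotation,

$$\|\pi_2(X)-R_*\|\le\|\pi_2(X)-X\|+\|X-R_*\|\le2\|X-R_*\|.\tag{5}$$

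One iteration repeats these two mappings a fixed number of times:

$$s=(\pi_2\circ\pi_1)^q,\qquad q=9d(1+2\lambda),\qquad\lambda=\lceil\log_2(24d)\rceil .\tag{6}$$

### 5.3. Implementation.

- **Step 1:** Compute the cones of Lemma 3.1 from the model.
- **Step 2:** Apply Lemma 4.1 to the image. Stop if $\mathcal F$ is empty.
- **Step 3:** From any $R_0\in SO_3$, iterate $R_{k+1}=s(R_k)$.

## 6. Convergence Analysis.

### 6.1. Global quadratic convergence.

**Theorem 6.1.** *Suppose that the image points are not all equal and that $\mathcal F\ne\emptyset$. Let $R_*$ be the constrained minimizer of Section 4.1, and let $s$ be the map (6).*

1. *For every $R_0\in SO_3$ and every $k\ge1$,*
$$\|R_k-R_*\|\le2^{-2^k}\|R_0-R_*\|.$$
2. *There is a constant $\kappa$, depending on the data, such that $\|s(R)-R_*\|\le\kappa\|R-R_*\|^2$ for all $R\in SO_3$.*
3. *Step 1 takes $O(n\log n)$ operations, Step 2 takes $O(n)$, and each iteration takes $O(1)$. Accuracy $\epsilon\le1/20$ is therefore reached in $O(n\log n+\log\log(1/\epsilon))$ operations.*

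*If $f$ attains its infimum on $\mathcal F$, then $R_*$ and all sufficiently late iterates lie in $\mathcal F$.*

*Proof.* See Appendix A. □

**Remark 6.1.** The iteration need not decrease $f$ at every step or stay in $\mathcal K$. Every iterate with $k\geq1$ nevertheless gives a pose in front of the camera. Let $\beta>0$ be the largest norm of the linear functionals $z_i$, and put

$$t_k=t(R_k)+3\beta\,2^{-2^k}e_3 .$$

Since $z_i(R_*)\ge0$ and $SO_3$ has diameter $2\sqrt2<3$, all depths of $(R_k,t_k)$ are positive. These poses converge doubly exponentially to $(R_*,t(R_*))$.

**Remark 6.2.** The map $s$ can also safeguard the iteration of [13]. By the argument of Lemma 4.1, one can decide in $O(1)$ operations which of two rotations is nearer to $R_*$. One may therefore keep the nearer of $s(R_k)$ and the Lee–Moore update. Both error estimates remain valid, because their proof uses only inequality (7) below.

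### 6.2. Optimality of the operation count.

**Theorem 6.2.** *Fix any bound $d\ge4$ on the index of radicals. There are constants $c_1,c_2>0$ with the following property. Let $n\ge34$ and $0<\epsilon\le1/20$. Suppose that an algorithm in the model of Section 2.3, which may depend on $n$ and $\epsilon$, returns a matrix within $\epsilon$ of a constrained minimizer for every feasible problem with at most $n$ correspondences. Then on some such problem it uses at least*

$$c_1\big(n\log n+\log\log(1/\epsilon)\big)-c_2$$

*operations. The first term is needed even when a feasible rotation is supplied. The second is needed on one fixed rational problem whose constrained minimizer is unique, nondegenerate and in $\mathcal F$.*

*Proof.* See Appendix B. □

### 6.3. The original iteration at a singular minimum.

Let $\Omega(\omega)$ be the matrix of $v\mapsto\omega\times v$. The iteration of [13, Theorem 7.1] takes the Newton direction of $\omega\mapsto f(Re^{\Omega(\omega)})$ at $\omega=0$. Among the feasible critical points of $f$ along the corresponding closed geodesic, it moves to one of least cost.

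**Proposition 6.3.** *Take the noise-free problem with model $e_3,-e_3,0$ and image $(3,0,1)^\top,(-3,0,1)^\top,e_3$. Its constrained minimizers form the circle $Z=\{R:Re_3=e_1\}\subset\mathcal F$. There is an open set of starting rotations, whose closure contains $Z$, from which the iteration of [13, Theorem 7.1] is well defined and satisfies*

$$\operatorname{dist}(R_k,Z)=2^{-(1/4+o(1))k^2}.$$

*In particular, the convergence is not quadratic.*

*Proof.* See Appendix C. □

## 7. Conclusion.

For the cone-constrained object space problem, we have shown the following.

- Quadratic convergence to a global minimizer on $\overline{\mathcal F}$ is attainable from every starting rotation, with an error bound independent of noise and conditioning.
- The worst-case cost of accuracy $\epsilon$ is $\Theta(n\log n+\log\log(1/\epsilon))$ in the model of Section 2.3. Once the object has been preprocessed, $O(n+\log\log(1/\epsilon))$ operations per image suffice.
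- Newton directions with exact geodesic search do not by themselves retain the quadratic rate at nonisolated minima.

These results concern exact arithmetic. We have not estimated the constants arising from quantifier elimination, and make no claim about running time or stability in floating point.

## Appendix A: Proof of Theorem 6.1.

### A.1. One step.

For each of the nine pairs $(p,\xi)$, list the distances from $\xi$ to the complex roots of $p$. Let

$$0=\delta_0<\delta_1<\dots<\delta_J$$

be the distinct numbers in all these lists, and put $\delta_{J+1}=\infty$. Then $J+1\le9d$.

Let $E_l$ be the distance to $R_*$ after $l$ applications of $\pi_2\circ\pi_1$, and put $c=12d$. We claim that

$$E_{l+1}\le\tfrac12E_l,\qquad E_{l+1}\le c\max\{\delta_j,E_l^2/\delta_{j+1}\}\quad(0\le j\le J).\tag{7}$$

Indeed, $\pi_1$ divides each entry error by at least four, so (5) gives the first inequality. Every entry error starts at most $E_l$. Applying (4) and then halving leaves it at most $2d\max\{\delta_j,E_l^2/\delta_{j+1}\}$. Passing to the Frobenius norm costs a factor three, and (5) costs a factor two.

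Taking $j=0$ in (7), and using that later steps do not increase the error, proves part 2.

### A.2. Passing between two scales.

We show that, for $k\ge1$,

$$E_l\le\delta_{j+1}\quad\Longrightarrow\quad E_{l+k+2\lambda}\le\max\{\delta_j,2^{-2^k}E_l\}.\tag{8}$$

Assume $E_l>0$, and recall that $c\,2^{-\lambda}\le1/2$. If $E_{l+\lambda+k}\le c\delta_j$, then $\lambda$ further halvings prove (8).

Otherwise all errors up to that index exceed $c\delta_j$. Put $v_i=cE_{l+\lambda+i}/E_l$. Then $v_0\le1/2$. Since $\delta_{j+1}\ge E_l$, (7) gives $v_{i+1}\le v_i^2$ for $0\le i<k$. Thus $v_k\le2^{-2^k}$, and (8) follows again.

### A.3. The uniform bound.

By (8), the monotonicity of $E_l$ and induction on $i$,

$$E_{i(k+2\lambda)}\le\max\{\delta_{J+1-i},2^{-2^k}E_0\}\qquad(0\le i\le J+1).$$

Take $i=J+1$. Since $(J+1)(k+2\lambda)\le qk$, we obtain $E_{qk}\le2^{-2^k}E_0$. This is part 1.

Part 3 follows from Lemmas 3.1 and 4.1 and Section 5, with $k=\lceil\log_2\log_2(3/\epsilon)\rceil$. The final assertion follows from Section 4.1 and the openness of $\mathcal F$ in $SO_3$. □

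## Appendix B: Proof of Theorem 6.2.

We prove a lower bound for each term. The larger of the two bounds is at least their average, which gives the theorem.

For the image point $e_3$ we have $A=\operatorname{diag}(1,1,0)$. For the image points $(\pm1,0,1)^\top$ we have

$$A_++A_-=\operatorname{diag}(1,2,1),\qquad A_+-A_-=-(e_1e_3^\top+e_3e_1^\top).\tag{9}$$

### B.1. Dependence on the number of points.

Put

$$M=\lfloor(n-2)/8\rfloor,\qquad N=8M,\qquad\alpha=\tfrac15,\qquad\delta=\frac{\alpha}{2M-1},\qquad\gamma=\cos\delta .$$

Take variable angles $\theta_1,\dots,\theta_M\in[0,\alpha]$ and fixed angles $\theta_{M+j}=\alpha+(2j-1)\delta$ for $1\le j\le M$. For each of these $2M$ angles, match the four model points $(\pm\cos\theta_j,\pm\sin\theta_j,0)^\top$ with $e_3$. Also match $\gamma e_3$ with $(1,0,1)^\top$ and $-\gamma e_3$ with $(-1,0,1)^\top$.

Write $b=Re_3$ and $r(R)=(w_1,w_2,b_3)^\top$. By (9),

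$$\widetilde U=\operatorname{diag}(N+1,N+2,1),\qquad L=-\gamma(b_3,0,b_1)^\top,\qquad\tau=\gamma b_1 .$$

Hence (1) becomes

$$2f=\gamma^2\Big(2b_2^2+\frac{N}{N+1}b_3^2\Big)+N-S_1w_1^2-S_2w_2^2,\tag{10}$$

where $S_1=4\sum_j\cos^2\theta_j$ and $S_2=4\sum_j\sin^2\theta_j$. All angles are at most $2\alpha$, so $S_1>S_2$.

The two points on the model axis have positive depth exactly when $b_1>|b_3|$. So $w\ne0$ on $\overline{\mathcal F}$, and we can write $(|w_1|,|w_2|)=\|w\|(\cos\psi,\sin\psi)$ with $\psi\in[0,\pi/2]$. The remaining constraints are

$$\gamma b_1>\|w\|\cos(\psi-\theta_j)\qquad(1\le j\le2M).$$

Since $b_1\le\|w\|$, a feasible rotation has $\psi$ in

$$G=\{\psi\in[0,\pi/2]:|\psi-\theta_j|>\delta\text{ for all }j\}.$$

Conversely, for each $\psi\in G$, the rotation with $b=e_1$ and $w=(\cos\psi,\sin\psi)$ is feasible. The choice $\psi=\pi/2$ gives one rotation that is feasible for all these inputs.

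By (10), $2f\ge N-S_1\cos^2\psi-S_2\sin^2\psi$, with equality on $\overline{\mathcal F}$ exactly when $b=e_1$. The right side is strictly increasing in $\psi$. Every constrained minimizer therefore satisfies

$$|R_{32}|=\sin(\inf G).$$

Let $W\subset[0,\alpha]^M$ be the set of variable angles for which the intervals $[\theta_j-\delta,\theta_j+\delta]$, $j\le M$, cover $[0,\alpha]$. The intervals of the fixed angles lie in $[\alpha,\infty)$ and cover $[\alpha,2\alpha]$. Thus $\inf G\ge2\alpha$ on $W$, and $\inf G<\alpha$ off $W$.

Now $\sin\alpha<0.2$ and $\sin2\alpha>0.38$. Given an output $\widehat R$ of accuracy $1/20$, comparing $|\widehat R_{32}|$ with $0.3$ decides membership in $W$.

Since $2\delta(M-1)<\alpha$, no point of $W$ has two equal coordinates. Every permutation of $(\delta,3\delta,\dots,(2M-1)\delta)$ belongs to $W$. Hence $W$ has at least $M!$ connected components.

Use $\sin\theta_1,\dots,\sin\theta_M$ as coordinates. Checking their range and forming the data takes $O(M)$ operations, with the fixed data as constants. A pose algorithm using $T$ operations thus gives a membership test using $T'=T+O(M)$ operations.

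We now apply Ben-Or's bound [3]: a subset of $\mathbb R^a$ defined by real polynomial equations and $h$ inequalities, all of degree at most $D\ge2$, has at most $D(2D-1)^{a+h-1}$ components.

The graph of each permitted operation is a fixed finite union of sets defined by equations and inequalities of bounded degree. Treat the choice among these sets as a branch, and introduce a variable for each computed number. There are $2^{O(T')}$ paths. The inputs following any one path form the projection of a set with at most $2^{O(M+T')}$ components. Consequently $M!\le2^{O(M+T)}$, which gives $T=\Omega(n\log n)$.

### B.2. Dependence on the accuracy.

We use $34$ correspondences. Match each of the four corners $(a,b,0)^\top$, $a,b\in\{1,-1\}$, with both $(a,0,1)^\top$ and $(0,b,1)^\top$. Match the following $13$ pairs $\pm m$ with $e_3$.

| $m^\top$ | number of pairs |
|---|---|
| $(\frac12,-\frac14,0)$ | 4 |
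| $(0,-\frac14,\frac12)$ | 4 |
| $(0,0,\frac12)$ | 2 |
| $(0,0,\frac14)$ | 1 |
| $(0,0,0)$ | 2 |

For these $26$ points,

$$\sum mm^\top=2I-B+\tfrac98e_3e_3^\top,\qquad B=\begin{bmatrix}0&1&0\\1&1&1\\0&1&0\end{bmatrix}.$$

Write $r=r(R)=(x,y,z)^\top$. Using (9) and its analogue for $(0,\pm1,1)^\top$, we find

$$\widetilde U=\operatorname{diag}(32,32,4),\qquad L=-2(x,y,R_{11}+R_{22})^\top,\qquad\tau=\tfrac12(R_{11}+R_{22}).$$

The corners contribute $10+2z^2$ to the sum in (1). On $SO_3$ one has the identity

$$(R_{11}+R_{22})^2+(R_{21}-R_{12})^2=(1+z)^2 .$$

Substitution in (1) gives

$$2f=\text{const}+r^\top Br-2z+(R_{21}-R_{12})^2.\tag{11}$$

**The minimizer.** The eigenvalues of $B$ are $-1,0,2$. For $\nu>1$, the solution of $(B+\nu I)r_*=e_3$ is

$$r_*=\frac{(1,\,-\nu,\,\nu^2+\nu-1)^\top}{\nu(\nu-1)(\nu+2)} .$$

It is a unit vector exactly when

$$P(\nu):=\nu^6+2\nu^5-4\nu^4-6\nu^3+4\nu^2+2\nu-2=0 .$$

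Since $P(3/2)<0<P(2)$, we can fix a root $\nu\in(3/2,2)$. Then (11) reads

$$2f=\text{const}+(r-r_*)^\top(B+\nu I)(r-r_*)+(R_{21}-R_{12})^2 ,$$

with $B+\nu I$ positive definite. So $f$ has exactly two minimizers on $SO_3$. They are given by $r=r_*$, $R_{21}=R_{12}$ and $\tau=\pm(1+z)/2$. Both are nondegenerate, since $x,y,R_{21}-R_{12}$ are local coordinates there.

The negative sign gives the model origin negative depth. For the positive sign, note that $(\nu^2+\nu-1)^2\ge2(1+\nu^2)$ when $\nu\ge3/2$. Hence

$$\tau>z\ge\sqrt{2/3}\ge|x|+|y| .$$

The corners thus have positive depth. So do the other model points, whose norms are below $0.6$. This rotation is therefore the unique constrained minimizer $R_*$, and it lies in $\mathcal F$. It satisfies

$$\nu=e_3^\top r_*-r_*^\top Br_* .\tag{12}$$

**Its Galois group.** The polynomial $P$ is irreducible by Eisenstein's criterion at $2$. Modulo $3$,

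$$P(X)\equiv(X-1)(X^5+2X^3+2X^2+2).$$

The quintic has no root in $\mathbb F_3$. Its remainders modulo the three monic irreducible quadratics $X^2+1$, $X^2+X+2$ and $X^2+2X+2$ are $2X$, $X+2$ and $2X$. It is therefore irreducible.

By Dedekind's theorem, the transitive Galois group of $P$ contains a $5$-cycle, so it is doubly transitive on six roots. A solvable doubly transitive group has prime power degree. Hence $\nu$ lies in no solvable Galois extension of $\mathbb Q$.

**Approximation.** We use standard properties of the absolute logarithmic Weil height $\mathrm h$ [4, Chapter 1]:

- a sum, difference, product or quotient of $a$ and $b$ has height at most $\mathrm h(a)+\mathrm h(b)+\log2$;
- a root of a nonzero polynomial has height at most $\log2$ plus the sum of the heights of the coefficients;
- $|a|\ge\exp(-\deg(a)\,\mathrm h(a))$ for algebraic $a\ne0$.

After $T$ operations on our input, all computed numbers have height $2^{O(T+1)}$. They lie in one field of degree at most $d^T$. This field is obtained by adjoining radicals and roots of polynomials of degree at most four, so it is contained in a solvable Galois extension of $\mathbb Q$.

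Evaluate the right side of (12) on the third row of the output $\widehat R$, and call the result $\widehat\nu$. Then $\widehat\nu-\nu$ is nonzero, has degree at most $6d^T$, and has height $2^{O(T+1)}$. Therefore

$$|\widehat\nu-\nu|\ge\exp\big(-2^{O(T+1)}\big).$$

If $\|\widehat R-R_*\|\le\epsilon$, the left side is $O(\epsilon)$. This gives $T=\Omega(\log\log(1/\epsilon))$. □

## Appendix C: Proof of Proposition 6.3.

### C.1. The search curve.

Put $b=Re_3$. For the stated data, $\widetilde U=\operatorname{diag}(\frac65,3,\frac95)$ and $L=-\frac35(b_3,0,b_1)^\top$. Thus

$$f=b_2^2+\tfrac34b_3^2,\qquad\mathcal F=\{R:b_1>3|b_3|\},$$

which identifies $Z$.

Regard $f$ as a function on the unit sphere, with Riemannian gradient $g$ and Hessian $H$ at $b$. Near $e_1$, the Hessian is positive definite, and $g\ne0$ unless $b=e_1$. For tangent vectors put $Jv=b\times v$.

Write $R\omega=\alpha b+b\times v$ with $v\perp b$. Then

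$$Re^{\Omega(\omega)}e_3=b+v+\tfrac12\big(\alpha Jv-\|v\|^2b\big)+O(\|\omega\|^3).$$

The quadratic model of the cost is therefore

$$f+g^\top v+\tfrac12v^\top Hv+\tfrac12\alpha\,g^\top Jv .$$

Its critical equations are $g^\top Jv=0$ and $g+Hv=\frac12\alpha Jg$. They have the unique solution

$$v=-\frac{\|g\|^2}{g^\top Hg}\,g,\qquad\alpha=-\frac{2(Jg)^\top Hg}{g^\top Hg}.$$

So the Newton direction is well defined. Along its geodesic, $b$ traces a circle tangent to $g$, with geodesic curvature vector

$$\frac{\alpha Jv}{\|v\|^2}=\frac{2\,(Jg)^\top Hg}{\|g\|^4}\,Jg .\tag{13}$$

### C.2. One exact search.

Use stereographic coordinates $x=2(b_2,b_3)/(1+b_1)$, listed in either order. Up to a positive constant factor,

$$f=\frac{x_1^2+\mu x_2^2}{(1+\|x\|^2/4)^2},$$

where $\mu$ is $3/4$ or $4/3$ according to the order. Let the current point be $x=\rho(1,\theta)$, with $\rho$ and $\theta$ small and nonzero, and rescale by $y=x/\rho$.

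After division by $\rho^2$, the metric and the cost are analytic in $\rho^2$. At $\rho=0$ they are the Euclidean metric and $y_1^2+\mu y_2^2$. The circle defined by (13) is unchanged when the metric or the cost is multiplied by a positive constant.

Stereographic projection takes this circle to a circle or a line. Its slope and curvature at $(1,\theta)$ are analytic in $(\rho^2,\theta)$, and are odd in $\theta$ by reflection symmetry. Their leading terms are $\mu\theta$ and $2\mu(\mu-1)\theta$. Within the square $[-2,2]^2$, the curve is consequently the graph of

$$Y(y_1)=\theta\big[1+\mu(y_1-1)+\mu(\mu-1)(y_1-1)^2+O(\rho^2+\theta^2)\big],$$

where the error estimate also holds for the first two derivatives in $y_1$. As $(\rho,\theta)\to0$,

$$Y(0)\sim(\mu-1)^2\theta,\qquad Y'(0)\sim\mu(3-2\mu)\theta .$$

Feasible points have $b_1>0$, so all those with cost at most the current cost lie in this square. The square itself is feasible for small $\rho$. Along the graph, the rescaled cost $\Phi$ satisfies $\Phi''=2+o(1)$ and $\Phi'(0)\sim2\mu Y(0)Y'(0)$. The exact search therefore selects its unique minimizer,

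$$y_1^+\sim-\mu Y(0)Y'(0),\qquad Y(y_1^+)\sim Y(0).$$

Now exchange the two coordinates, which replaces $\mu$ by $1/\mu$. The new point is $\rho_+(1,\theta_+)$, where

$$\rho_+\sim(\mu-1)^2\rho\,\theta,\qquad\theta_+\sim-\mu^2(3-2\mu)\,\theta .\tag{14}$$

### C.3. The rate.

By (14), two consecutive searches multiply $\theta$ by

$$(3-2\mu)(3-2/\mu)+o(1)=\tfrac12+o(1).$$

For all sufficiently small nonzero $\rho_0$ and $\theta_0$, induction shows that the iterates stay in the region where (14) applies, and that $\rho_k$ and $\theta_k$ are nonzero and tend to zero. These starting rotations form an open set whose closure contains $Z$.

It follows that $\log_2|\theta_k|=-k/2+o(k)$. Summing logarithms in the first relation of (14) gives $\log_2|\rho_k|=-k^2/4+o(k^2)$. Finally, $\operatorname{dist}(R_k,Z)$ lies between two constant multiples of $|\rho_k|$. □
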